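\documentclass[12pt]{article}
\usepackage{algcompatible}
\usepackage{algorithm}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\eps{{\epsilon}}
\def\polylog{\operatorname{polylog}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Distributed PageRank Computation with Optimal Edge Traffic for a Fixed Reset Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das Sarma, Molla, Pandurangan and Upfal approximate the PageRank of every node of an $n$-node directed network in $O(\log n)$ rounds, for constant reset probability and constant relative error. They avoid congestion by replacing all the random walks that cross an edge in one round by a single counter. Over the whole execution an edge can still carry $\Theta(\log^2 n)$ bits, although each output can be written in $O(\log\log n)$ bits. We ask how much of this traffic is needed.

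For every fixed reset probability $\eps\le 1/2$ and every $\delta\in[1/n,1/2]$, we give a randomized algorithm that, with high probability, computes all PageRanks within relative error $\delta$ in $O(\log n)$ rounds and sends only $O(\log\log n+\log(1/\delta))$ bits over each edge \emph{in the entire execution}. It works on every directed graph without dangling nodes. The bound includes the information carried by the timing of the messages. In this measure the traffic is optimal, as is the number of rounds, among algorithms that communicate along the edges of the graph. For constant $\delta$, the traffic is exponentially smaller than that of any earlier algorithm known to us.
\end{abstract}

\noindent{\bf Keywords:} PageRank, Distributed Algorithm, Congestion, Bit Complexity, Randomized Rounding

\section{Introduction}\label{sec:intro}

PageRank \cite{page} ranks the nodes of a network by the stationary distribution of a random walk that restarts with probability $\eps$ at every step. In the distributed version of the problem, the nodes are processors, and each must learn its own PageRank within relative error $\delta$. In this discussion $\eps$ and $\delta$ are constants.

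Das Sarma, Molla, Pandurangan and Upfal \cite{dmpu} solve the problem on directed graphs in $O(\log n)$ rounds by running $\Theta(\log n)$ walks from every node. Almost all of these walks may try to cross the same edge together. Their remedy is to send only the \emph{number} of walks that cross the edge in each round, which takes $O(\log n)$ bits. This merges the walks of one round, but it merges nothing across rounds. If half of the nodes point into a cycle of length two, then the edges of that cycle carry $\Theta(\log n)$ counters of $\Theta(\log n)$ bits each.

How many bits must an edge carry during the whole computation? Power iteration with short floating-point numbers sends $O(\log n\log\log n)$ bits per edge, and we know of no better bound in the literature. One might expect $\log n$ to be the limit. The computation needs $\Omega(\log n)$ rounds, and the running estimate of a node can grow by a constant factor in each of them. Since the graph has cycles, a node cannot wait for its in-neighbors to finish. Nor can it keep quiet because its value is small, since many small values may together make up the PageRank of another node.

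We show that an edge nevertheless needs to carry only about as many bits as it takes to write down one output.\\

\noindent{\bf Our Contributions.}
The following results are for directed graphs in which every node has an outgoing edge, for $\eps,\delta\in[1/n,1/2]$, and for communication along edges only. The \emph{traffic} of an algorithm is the number of bits needed to describe everything that happens on an edge, timing included (cf. Section~\ref{sec:model}).
\begin{itemize}
\item We present {\sc Two-Burst-PageRank} (cf. Algorithm~\ref{alg}), which with high probability computes every PageRank within relative error $\delta$ in $O(\log n/\eps)$ rounds, with traffic
\[
O\Big(\frac{\log(1/\eps)}{\eps}\,\log\frac{\log n}{\eps\delta}\Big)
\]
(cf. Theorem~\ref{thm:main}). Each node announces its approximate out-degree, and is then silent except during two short intervals. For constant $\eps$ and $\delta$ it sends $O(\log\log n)$ bits altogether.

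\item For fixed $\eps$, simple arguments show that every algorithm needs $\Omega(\log n)$ rounds and traffic $\Omega(\log\log n+\log(1/\delta))$ (cf. Theorem~\ref{thm:lower}). Our algorithm therefore attains both optima at once.

\item Small traffic saves rounds when several computations share the network. Fix $\eps$ and $\delta$, and take $k\le\polylog n$ reset distributions with all entries at least $n^{-2}$. With shared randomness and $\beta\ge C\log n\log\log n$ bits per edge per round, for a large enough constant $C$, approximating all $k$ PageRank vectors takes $\Theta(\log n+k\log\log n/\beta)$ rounds (cf. Theorem~\ref{thm:many}).
\end{itemize}
The constants in our analysis are large, so the improvement is an asymptotic one. We do not claim that the dependence of the traffic on $\eps$ is optimal.

\section{Background and Related Work}

\subsection{Distributed Computing Model}\label{sec:model}

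The network is a weakly connected directed graph on $n\ge100$ nodes, without parallel edges. Every node $v$ has out-degree $d_v\ge1$. An undirected graph is treated as a symmetric directed graph. Each node knows $n$, $\eps$, $\delta$, its own out-degree and its own entry of the reset distribution. Computation proceeds in synchronous rounds, and local computation is free. Messages travel only along edges, as in the first algorithm of \cite{dmpu}.

Our main algorithm uses private coins and no identifiers. A node sends the same message to all of its out-neighbors, and needs only to tell its incoming edges apart. Our lower bounds hold even if nodes know the identifiers of their neighbors, share randomness, and use every edge in both directions.

In a synchronous network, silence carries information, so counting only the transmitted bits can be misleading. The \emph{transcript} of an edge lists, for every round and both directions, the message sent or the fact that none was sent. An algorithm has \emph{traffic} at most $B$ if, for the given $n,\eps,\delta$, there is a set of at most $2^B$ transcripts that contains the transcript of every edge in every execution. Our upper bound holds both for the traffic and for the number of bits actually transmitted.

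\subsection{PageRank}\label{sec:pagerank}

Let $Q_{uv}=1/d_u$ if $u\to v$ is an edge, and $Q_{uv}=0$ otherwise. Write $q=1-\eps$. The PageRank vector with reset distribution $\nu$ is the row vector
\[
\pi=\eps\,\nu\sum_{j\ge0}(qQ)^j .
\]
The standard choice, used in \cite{dmpu}, is the uniform $\nu$. We allow any $\nu$ with $\nu_v\ge n^{-2}$ for all $v$. A vector $\tilde\pi$ is a \emph{$\delta$-approximation} if $|\tilde\pi_v-\pi_v|\le\delta\pi_v$ for every $v$. Throughout, $\eps,\delta\in[1/n,1/2]$.

The second algorithm of \cite{dmpu} takes $O(\sqrt{\log n}/\eps)$ rounds on undirected graphs, using messages between non-neighbors. Much of the later work also lets non-neighbors communicate, in the congested clique \cite{luo19,luo20}, the $k$-machine model \cite{prs} or the massively parallel model \cite{lmos}. In particular, Luo \cite{luo20} studies bandwidth, and obtains $O(\log\log n)$ congested clique rounds with $O(\log^3 n)$ bits per link per round. None of these bounds gives sublogarithmic traffic.

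The closest result that we know of in a measure like ours is by Jayaram and Woodruff \cite{jw}. They estimate frequency moments of order $p\in(1,2]$ to constant accuracy with $O(\log\log n+\log D)$ bits per edge in a network of diameter $D$, by randomly rounding partial sums. Their sums move up a tree, so each node can wait for its inputs and speak once.

Several ingredients of our algorithm have earlier sources. Sarl\'os et al.\ \cite{sarlos} round the iterates of a PageRank computation. Weare and Webber \cite{ww} analyze fixed-point iteration with unbiased random sparsification, for PageRank among other problems, and bound the mean square Euclidean error. Freezing the entries that have converged appears in \cite{khg,it}. Lowering a threshold and fixing the entries above it is the threshold decay method for entrywise solution of linear systems; see \cite{fgy}. Sending differences with an adaptive step goes back to delta modulation \cite{jayant}, and shrinking quantizers give consensus algorithms with few bits \emph{per round} \cite{lfxz}. Our contribution is a rule that confines every node to a few rounds of speech, together with a proof that all entries remain accurate under it.

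\section{A Distributed PageRank Algorithm with Small Traffic}

\subsection{Description of the Algorithm}

We use the parameters
\[
\rho=q^{1/3},\qquad \theta_t=n^2\rho^t\quad(t\in\mathbb Z),\qquad \eta=\frac{\eps^2}{1000},\qquad L=\frac{10^5\ln n}{\delta\eps^2}.
\]
Let $W$ be the least integer with $H:=\rho^{-W}\ge L^{50}$, and let $T$ be the least integer with $\theta_T\le L^{-20}$. Since $1-\rho\ge\eps/3$ and $10^6\le L\le n^6$, we have
\begin{equation}\label{eq:param}
T\le\frac{400\ln n}{\eps}\le\min\{L,n^3\},\qquad W=O\Big(\frac{\log L}{\eps}\Big),\qquad H\le 2L^{50}.
\end{equation}
For constant $\eps$ and $\delta$, this means $T=O(\log n)$ and $W=O(\log\log n)$.

Even an exact out-degree is too long to send. Let $\tilde d_u$ be $d_u$ rounded up to a power of $1+L^{-2}$. Put $A_{uv}=q/\tilde d_u$ if $u\to v$ is an edge, and $A_{uv}=0$ otherwise. With $b=n^2\nu$, the algorithm approximates the solution $x$ of
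\[
x=b+xA,
\]
which is close to $n^2\pi/\eps$.

The starting point is the iteration $y\leftarrow b+yA$, with every value randomly rounded to a multiple of $\theta_t$ in round $t$. One may think of $\theta_t$ as the weight of one walk. The walks start few and heavy, and become lighter and more numerous. Node $v$ sees about $x_v/\theta_t$ of them in round $t$. While this number is far below $1/\polylog n$, the rounded value is almost always $0$, and $v$ can stay silent. Once it is far above $\polylog n$, node $v$ knows $x_v$ accurately and can \emph{freeze} its value. Only $O(\log\log n)$ rounds separate these two stages.

Three more rules turn this idea into a worst-case bound.

\emph{Muting.} A stray heavy walk may reach $v$ long before its time, and this may happen repeatedly. After its first nonzero value, in round $\tau_v$, we let $v$ speak for $W$ rounds. It then discards its input until the first round $\sigma_v$ in which the input reaches $L^3\theta_t$. The discarded mass will be charged to the much heavier walk that $v$ forwarded in round $\tau_v$.

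\emph{Adaptive steps.} To spend only $O(1)$ bits per round on average, a node sends differences, and it coarsens its rounding step when its input changes quickly.

\emph{Delayed freezing.} Node $v$ freezes $W$ rounds after $\sigma_v$. A rounding error therefore has $W$ rounds to fade before it meets a freezing decision that depends on it.

\begin{algorithm}[H]
\caption{\sc Two-Burst-PageRank}\label{alg}
\textbf{Input (for node $v$):} $n$, $\eps$, $\delta$, $d_v$ and $b_v=n^2\nu_v$.\\
\textbf{Output:} An estimate $\tilde\pi_v$ of $\pi_v$.
\begin{algorithmic}[1]
\STATE Send $\tilde d_v$ to all out-neighbors.
\STATE Set $y_v(0)=p_v(0)=0$, $g_v(0)=\theta_0$ and $\tau_v=\sigma_v=\infty$.
\FOR{round $t=1,2,\dots,T$}
\STATE $y_v(t):=b_v+\sum_{u\to v}p_u(t-1)A_{uv}$.
\STATE If $\sigma_v=\infty$ and $y_v(t)\ge L^3\theta_t$, set $\sigma_v:=t$.
\IF{$t\ge\sigma_v+W$}
\STATE $p_v(t):=p_v(t-1)$. \hfill // $v$ is \emph{frozen}
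\ELSE
\STATE Let the step $g_v(t)$ be the least number $\theta_t\rho^{-j}$, with $j\ge0$ an integer, that is at least $\max\{q\,g_v(t-1),\ \eta\,|y_v(t)-y_v(t-1)|\}$.
\IF{$\tau_v+W\le t<\sigma_v$}
\STATE $p_v(t):=0$. \hfill // $v$ is \emph{muted}
\ELSE
\STATE Obtain $p_v(t)$ by rounding $y_v(t)$ randomly up or down to a multiple of $g_v(t)$, so that its mean is $y_v(t)$. \hfill // $v$ is \emph{live}
\STATE If $\tau_v=\infty$ and $p_v(t)>0$, set $\tau_v:=t$.
\STATE If $\min\{\tau_v,\sigma_v\}\le t$, send $p_v(t)$ to all out-neighbors, encoded as in Lemma~\ref{lem:code}.
\ENDIF
\ENDIF
\ENDFOR
\STATE Output $\tilde\pi_v=\eps\,y_v(T)/n^2$.
\end{algorithmic}
\end{algorithm}

Node $v$ speaks during its \emph{first burst}, $\tau_v\le t<\min\{\tau_v+W,\sigma_v\}$, and its \emph{second burst}, $\sigma_v\le t<\sigma_v+W$. Either may be empty or cut short by the end of the algorithm. Silence before the second burst means $p_v(t)=0$, and silence after it means $p_v(t)=p_v(t-1)$. So the out-neighbors of $v$ always know $p_v(t)$.

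\subsection{Analysis}

The vectors $x$, $b$, $y(t)$ and $p(t)$ are nonnegative row vectors. Inequalities, absolute values, squares and square roots of vectors are taken entrywise. A scalar added to a vector is added to each entry. We use $T\le L$ and $\rho\ge q\ge1/2$ without further comment. For a column vector $h$, put $\|h\|_x^2=\sum_v x_vh_v^2$.

\begin{lemma}\label{lem:contract}
We have $x\ge1$, $xA\le x$ and $\sum_vx_v\le n^2/\eps$. For every column vector $h$,
\[
\|Ah\|_\infty\le q\|h\|_\infty\qquad\text{and}\qquad\|Ah\|_x^2\le q\|h\|_x^2 .
\]
\end{lemma}
\begin{proof}
The matrix $A$ is nonnegative with row sums at most $q$. Also $x=b\sum_jA^j$, where $b\ge1$ and $\sum_vb_v=n^2$. This gives all but the last claim. By Cauchy--Schwarz, $(Ah)^2\le qA(h^2)$. Multiply by $x$ on the left and use $xA\le x$.
\end{proof}

\paragraph{Three kinds of error.}
Write
\[
p(t)=y(t)+\xi(t)-\mu(t)+\phi(t),
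\]
where $\xi(t)$, $\mu(t)$ and $\phi(t)$ are supported on the live, muted and frozen nodes of round $t$, respectively. Thus $\xi$ is the rounding noise, $\mu\ge0$ is the discarded mass, and $\phi$ is the error of keeping an old value. Their accumulated effects are
\[
\Xi(t)=\sum_{s=1}^{t-1}\xi(s)A^{t-s},\qquad M(t)=\sum_{s=1}^{t-1}\mu(s)A^{t-s},\qquad \Phi(t)=\sum_{s=1}^{t-1}\phi(s)A^{t-s},
\]
where empty sums are zero. Unrolling $y(t)=b+p(t-1)A$ gives
\begin{equation}\label{eq:level}
y(t)=x-xA^t+\Xi(t)-M(t)+\Phi(t),\qquad 0\le xA^t\le n^2q^t/\eps\le L\theta_t .
\end{equation}

We also need the increments $\Delta(t)=y(t)-y(t-1)$, since they determine the steps. Let $D_t$ be the diagonal matrix with entry $0$ at the nodes frozen in round $t$ and $1$ elsewhere. Put
\[
\Pi(s,t)=(D_sA)(D_{s+1}A)\cdots(D_{t-1}A),\qquad\Pi(t,t)=I .
\]
Let $\zeta=\xi-\mu$, with $\zeta(0)=0$. A frozen node stays frozen, so $\Delta(t+1)=(\Delta(t)+\zeta(t)-\zeta(t-1))D_tA$. Since $\Delta(1)=b$,
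\begin{equation}\label{eq:incr}
\Delta(t)=b\,\Pi(1,t)+\sum_{s=1}^{t-1}\zeta(s)\Pi(s,t)-\sum_{s=1}^{t-2}\zeta(s)\Pi(s+1,t).
\end{equation}

\paragraph{Echoes.}
Let $\F_t$ be the $\sigma$-field generated by the coins of rounds $1,\dots,t$. The vector $y(t)$, the steps of round $t$, and the states (live, muted or frozen) in round $t$ are $\F_{t-1}$-measurable. Given $\F_{t-1}$, the entries of $\xi(t)$ are independent and have mean zero.

The products in \eqref{eq:incr} may depend on the noise that they multiply. However, for $r\le s+W$ the matrix $D_r$ is determined by $y(1),\dots,y(s)$, and so it is $\F_{s-1}$-measurable. Let $\Pi_s(\cdot,\cdot)$ be $\Pi(\cdot,\cdot)$ with $D_r$ replaced by $I$ for all $r>s+W$. For $1\le s<t$, define the three \emph{echoes} of round $s$ at time $t$:
\[
Z^0_s(t)=\xi(s)A^{t-s},\qquad Z^1_s(t)=\xi(s)\Pi_s(s,t),\qquad Z^2_s(t)=\xi(s)\Pi_s(s+1,t).
\]
Each equals $\xi(s)C$ for an $\F_{s-1}$-measurable matrix $C\ge0$. We have $C\le A^{t-s}$ for the first two, and $C\le A^{t-s-1}$ for the third. Put
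\[
\Gamma(t)=L\theta_t+L^6\sqrt{\theta_t\,x},
\]
and let $\G_t$ be the event that
\[
|Z^i_s(r)|\le\rho^{\,r-s}\,\Gamma(r)\qquad\text{for all }1\le s<r\le t\text{ and }i\in\{0,1,2\}.
\]
The events $\G_t$ decrease with $t$, the event $\G_1$ is certain, and $\G_t\in\F_{t-1}$.

We first show, without any probability, that small echoes make all the other errors small. We then show that the echoes are small with high probability.

\begin{lemma}\label{lem:inv}
Let $1\le t\le T$. On $\G_t$ the following hold.
\begin{enumerate}
\item[(a)] $|\Xi(t)|\le L\Gamma(t)$ and $|\Phi(t)|\le L^{-2}x$. In particular, $y(t)+M(t)\le2x+\Xi(t)$.
\item[(b)] $M(t)\le L^8\theta_t+L^{17}x/H$.
\item[(c)] If $v$ is frozen in round $t$, then $\theta_t\le L^{-38}x_v$ and $\Gamma_v(t)\le L^{-12}x_v$. Otherwise $x_v\le L^{15}H\theta_t$.
\item[(d)] $|\Delta(t)|\le2\theta_t+x/H+M(t)+M(t-1)+\sum_{s<t}\big(|Z^1_s(t)|+|Z^2_s(t)|\big)$.
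\item[(e)] $|\phi(t)|\le L^{-3}x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$, so all five statements are available for earlier rounds.

(a) The vector $\Xi(t)$ is a sum of fewer than $L$ echoes. By (e) for earlier rounds and $xA\le x$, we have $|\Phi(t)|\le TL^{-3}x$. The last claim follows from \eqref{eq:level}.

(b) Suppose that $v$ is muted in round $s$, and let $i=s-\tau_v\ge W$. Then $\mu_v(s)=y_v(s)<L^3\theta_s$, whereas $p_v(s-i)\ge\theta_{s-i}=\rho^{-i}\theta_s$. Since $p\ge0$, it follows that
\begin{equation}\label{eq:charge}
\mu(s)\le L^3\sum_{i=W}^{s-1}\rho^i\,p(s-i).
\end{equation}
This bound is linear in the past values, with fixed coefficients, so we need not know which nodes are muted.

For $r<t$, equation \eqref{eq:level} together with (a) and (e) gives $p(r)\le2x+\sum_{r'\le r}\xi(r')A^{r-r'}$. Hence, for $W\le i<s<t$,
\[
p(s-i)A^{t-s}\le2x+\sum_{r'\le s-i}Z^0_{r'}(t-i)\le2x+L\Gamma(t-i).
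\]
Using $\rho^i\le1/H$ and the inequality of arithmetic and geometric means,
\[
\rho^i\big(2x+L\Gamma(t-i)\big)\le\frac{2x}{H}+L^2\theta_t+\sqrt{L^2\theta_t\cdot\frac{L^{12}x}{H}}\le2L^2\theta_t+\frac{L^{12}x}{H}.
\]
Now multiply \eqref{eq:charge} by $A^{t-s}$ and sum over $s$. There are at most $L^2$ pairs $(s,i)$, and (b) follows.

(c) Let $v$ be frozen, and put $r=\sigma_v\le t-W$. By (a),
\[
L^3\theta_r\le y_v(r)\le2x_v+L^2\theta_r+L^7\sqrt{\theta_rx_v}.
\]
This forces $x_v\ge L^{-12}\theta_r\ge L^{-12}H\theta_t\ge L^{38}\theta_t$. Consequently $\Gamma_v(t)\le(L^{-37}+L^{-13})x_v\le L^{-12}x_v$.

Now let $v$ be unfrozen, and put $r=t-W$, so that $\theta_r=H\theta_t$. If $r\le0$, then $x_v\le n^2/\eps\le L\theta_r$. If $r\ge1$, then $y_v(r)<L^3\theta_r$, and \eqref{eq:level}, (a) and (b) give
\[
x_v/2\le2L^8\theta_r+L^7\sqrt{\theta_rx_v}.
\]
This forces $x_v\le L^{15}\theta_r$.

(d) The first term of \eqref{eq:incr} is at most $n^2q^{t-1}\le2\theta_t$. Since $0\le\Pi(s,t)\le A^{t-s}$, the terms that contain $\mu$ contribute at most $M(t)+M(t-1)$. It remains to replace $\Pi$ by $\Pi_s$ in the terms that contain $\xi$.

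Fix $s$ and $a\in\{s,s+1\}$. For $r>s$, let $Z(r)=\xi(s)\Pi_s(a,r)$ and $e(r)=\xi(s)\Pi(a,r)-Z(r)$. Then $e(r)=0$ for $r\le s+W+1$. For $s+W<r<t$,
\[
e(r+1)=e(r)D_rA-Z(r)(I-D_r)A .
\]
The vector $Z(r)(I-D_r)$ is an echo of age more than $W$, restricted to frozen nodes. By (c), its absolute value is at most $L^{-12}x/H$. Since $xA\le x$, we get $|e(t)|\le L^{-11}x/H$. There are at most $2L$ pairs $(s,a)$, so these errors add up to at most $x/H$.

(e) Let $v$ be frozen in round $t$, and let $s=\sigma_v+W-1$ be its last live round. Then
\[
\phi_v(t)=p_v(s)-y_v(t)=\xi_v(s)-\sum_{r=s+1}^t\Delta_v(r).
\]
Node $v$ is frozen in each round $r$ of this sum, so (b), (c) and (d) give
\[
|\Delta_v(r)|\le(2+3L^8)\theta_r+3L^{17}x_v/H+2L\Gamma_v(r)\le3L^{-11}x_v .
\]
Also $\xi(s)=Z^2_s(s+1)$, so $|\xi_v(s)|\le\Gamma_v(s+1)\le L^{-12}x_v$. Therefore $|\phi_v(t)|\le4L^{-10}x_v\le L^{-3}x_v$.
\end{proof}

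The remaining difficulty is feedback. Noise enlarges the increments, large increments enlarge the steps, and large steps create more noise. If we bounded each step using $\Gamma$ and then applied a concentration inequality, the resulting bound on the echoes would be larger than $\Gamma$. We therefore keep the echoes themselves in the bound on the step.

Let $\Y_t$ be the list of the vectors
\[
q^{t-r}Z^0_s(r),\qquad q^{t-r}Z^1_s(r),\qquad q^{t-r}Z^2_s(r),\qquad q^{t-r}Z^0_s(r-1)
\]
over all $1\le s<r\le t$, where the fourth is included only if $s<r-1$. Call $j=t-s$ the \emph{age} of such a vector. There are at most $4j$ vectors of age $j$. Each has the form
\begin{equation}\label{eq:form}
Y=\xi(s)C,\qquad C\text{ is }\F_{s-1}\text{-measurable},\qquad0\le C\le q^{a}A^{a'},
\end{equation}
for fixed integers $a,a'\ge0$ with $a+a'\ge j-1$. Put $S(t)=\sum_{Y\in\Y_t}|Y|$.

\begin{lemma}\label{lem:step}
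On $\G_t$, every node $v$ that is live in round $t$ satisfies
\[
g_v(t)\le\max\big\{\theta_t,\ L^5\sqrt{\theta_tx_v},\ 8\eta S_v(t)\big\}.
\]
\end{lemma}
\begin{proof}
Since $q=\rho^3$, the number $qg_v(t-1)$ is $n^2$ times an integer power of $\rho$. Hence $g_v(t)\le\max\{\theta_t,\,qg_v(t-1),\,2\eta|\Delta_v(t)|\}$, and by induction
\begin{equation}\label{eq:step}
g_v(t)\le\max\Big\{\theta_t,\ 2\eta\max_{1\le r\le t}q^{t-r}|\Delta_v(r)|\Big\}.
\end{equation}
Let $1\le r\le t$. Node $v$ is not frozen in round $r$, so Lemma~\ref{lem:inv}(c) and $H\ge L^{50}$ give $L^{17}x_v/H\le\sqrt{\theta_rx_v}$. Since $y\ge0$, parts (a) and (b) each bound $M_v(r)$. Together they give
\[
M_v(r)\le|\Xi_v(r)|+\min\{2x_v,L^8\theta_r\}+\sqrt{\theta_rx_v}\le|\Xi_v(r)|+2L^4\sqrt{\theta_rx_v}.
\]
Insert this into part (d), and expand $\Xi(r)$ and $\Xi(r-1)$ into echoes. As $q^{t-r}\theta_r\le\theta_t$, we obtain
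\[
q^{t-r}|\Delta_v(r)|\le2\theta_t+L^5\sqrt{\theta_tx_v}+S_v(t).
\]
If $g_v(t)>\theta_t$, then $4\eta\theta_t\le g_v(t)/2$, and \eqref{eq:step} yields $g_v(t)\le4\eta L^5\sqrt{\theta_tx_v}+4\eta S_v(t)$. The claim follows.
\end{proof}

The next lemma controls the feedback. The idea is that, as far as exponential moments are concerned, mean-zero noise of size $|Y_v|$ is no worse than $Y_v$ times a random sign. For fixed signs, this is a linear function of earlier noise, to which induction applies.

\begin{lemma}\label{lem:mgf}
Let $1\le t\le T$. Let $h\ge0$ be a fixed column vector with $\theta_t\|h\|_\infty\le\eta$, and let $c$ be an $\F_{t-1}$-measurable column vector with $|c|\le h$. Then
\[
\E\big[\one_{\G_t}\,e^{\xi(t)c}\big]\le\exp\big(2L^{10}\,\theta_t\|h\|_x^2\big).
\]
\end{lemma}
\begin{proof}
We use induction on $t$, for all $h$ and $c$ at once. Write $N=\theta_t\|h\|_x^2$.

\emph{The last round.} Condition on $\F_{t-1}$, and suppose that $\G_t$ holds. For a live node $v$, the variable $\xi_v(t)$ has mean zero, absolute value at most $g_v(t)$, and variance at most $g_v(t)y_v(t)$. If $g_v(t)=\theta_t$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the mean of $e^{c_v\xi_v(t)}$ by $\exp(\theta_th_v^2y_v(t))$. In every case, convexity bounds this mean by $\cosh(h_vg_v(t))$. By Lemma~\ref{lem:step} and $\cosh z\le e^{z^2/2}$,
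\[
\E\big[e^{c_v\xi_v(t)}\mid\F_{t-1}\big]\le\exp\big(\theta_th_v^2y_v(t)\big)\cdot\exp\big(\tfrac12L^{10}\theta_th_v^2x_v\big)\cdot\cosh\big(8\eta h_vS_v(t)\big),
\]
because each of the three factors is at least $1$. For the same reason, the bound holds when $v$ is not live.

Let $\Psi(z)=\sum_v\ln\cosh(8\eta h_vz_v)$. Multiplying over $v$ and using $y(t)\le2x+\Xi(t)$, we get
\begin{equation}\label{eq:last}
\E\big[\one_{\G_t}e^{\xi(t)c}\big]\le e^{L^{10}N}\,\E\big[\one_{\G_t}e^{U}\big],\qquad U=\theta_t\,\Xi(t)h^2+\Psi(S(t)).
\end{equation}
It suffices to show that $\E[\one_{\G_t}e^U]\le e^{L^{10}N}$. For $t=1$ we have $U=0$, which proves the base case.

\emph{Separating the earlier rounds.} Let $\omega_j=(1-\rho)^2\rho^{j-1}/5$, so that $\sum_{j\ge1}5j\omega_j=1$. For each $j=t-s$ with $1\le s<t$, consider the following variables $X$, and give each the weight $\omega(X)=\omega_j$:
\[
X=\theta_t\,\xi(s)A^jh^2/\omega_j,\qquad\text{and}\qquad X=\Psi(Y/\omega_j)\ \text{ for each }Y\in\Y_t\text{ of age }j .
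\]
There are at most $5j$ of them, so all the weights sum to at most $1$. The function $\Psi$ is convex, is even in each coordinate, and vanishes at $0$. Hence $U\le\sum_X\omega(X)X$, and
\[
e^U\le\sum_X\omega(X)e^X+\Big(1-\sum_X\omega(X)\Big).
\]
Since $\G_t\subseteq\G_s$, it is enough to prove $\E[\one_{\G_s}e^X]\le e^{L^{10}N}$ for each $X$ that belongs to round $s$.

\emph{One earlier round.} Let $X=\Psi(Y/\omega_j)$, with $Y$ as in \eqref{eq:form}. Then $e^X$ is the average of $e^{\xi(s)c'}$ over all diagonal matrices $J$ with diagonal entries $\pm1$, where $c'=(8\eta/\omega_j)\,CJh$. Each $c'$ is $\F_{s-1}$-measurable, and
\[
|c'|\le h':=(8\eta/\omega_j)\,q^aA^{a'}h .
\]
The other kind of variable is $X=\xi(s)c'$ with $c'=\theta_tA^jh^2/\omega_j$. Since $\theta_th^2\le\eta h$, it satisfies the same bound with $a=0$ and $a'=j$.

In both cases $h'$ is a fixed vector. From $1-\rho\ge\eps/3$ we get $8\eta/\omega_j\le\frac12\rho^{-(j-1)}$. By Lemma~\ref{lem:contract} and $\theta_s=\rho^{-j}\theta_t$,
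\begin{align*}
\theta_s\|h'\|_\infty&\le\tfrac12\,\rho^{-j}\rho^{-(j-1)}q^{j-1}\,\theta_t\|h\|_\infty\le\tfrac12\rho^{j-2}\eta\le\eta,\\
\theta_s\|h'\|_x^2&\le\tfrac14\,\rho^{-j}\rho^{-2(j-1)}q^{j-1}\,N=\frac{N}{4\rho}\le\frac N2 .
\end{align*}
The induction hypothesis for round $s$ now gives $\E[\one_{\G_s}e^{\xi(s)c'}]\le e^{L^{10}N}$, as required.
\end{proof}

\subsection{Correctness of PageRank Approximation}

\begin{lemma}\label{lem:good}
$\Pr[\G_T]\ge1-n^{-4}$.
\end{lemma}
\begin{proof}
Fix an echo of round $s$ at time $t$ and a node $w$, and let $j=t-s$. The entry of the echo at $w$ is $\xi(s)c$, where $c$ is $\F_{s-1}$-measurable and $0\le c\le h$. Here $h$ is column $w$ of $A^j$ or of $A^{j-1}$. By Lemma~\ref{lem:contract} and $\theta_sq^{j-1}\le2\rho^{2j}\theta_t$,
\[
\theta_s\|h\|_\infty\le2\rho^{2j}\theta_t,\qquad\theta_s\|h\|_x^2\le2\rho^{2j}\theta_tx_w .
\]
Put $\lambda=12\ln n$ and
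\[
\alpha=\rho^{-j}\min\Big\{\frac{\eta}{2\theta_t},\ \frac{\sqrt\lambda}{2L^5\sqrt{\theta_tx_w}}\Big\}.
\]
Lemma~\ref{lem:mgf}, applied to $\alpha h$ and $\pm\alpha c$, gives $\E[\one_{\G_s}e^{\pm\alpha\xi(s)c}]\le e^\lambda$. By Markov's inequality,
\[
\Pr\big[\G_s\text{ and }|\xi(s)c|>2\lambda/\alpha\big]\le2n^{-12}.
\]
Since $4\lambda/\eta\le L$ and $4\sqrt\lambda\le L$, we have $2\lambda/\alpha\le\rho^j\Gamma_w(t)$.

If $\G_T$ fails, consider the first $t$ for which $\G_t$ fails. Some echo of a round $s<t$ exceeds its bound at time $t$, while $\G_s$ holds. There are at most $3T^2n\le3n^7$ choices of the echo and the node. The union bound gives failure probability at most $6n^{-5}\le n^{-4}$.
\end{proof}

\begin{lemma}\label{lem:acc}
On $\G_T$, the output $\tilde\pi$ is a $\delta$-approximation of $\pi$.
\end{lemma}
\begin{proof}
We have $\theta_T\le L^{-20}x$. So \eqref{eq:level} and Lemma~\ref{lem:inv} give
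\[
|y(T)-x|\le(L+L^2+L^8)\theta_T+L^7\sqrt{\theta_Tx}+L^{17}x/H+L^{-2}x\le x/L .
\]
Let $x^*=n^2\pi/\eps=b\sum_j(qQ)^j\ge1$. Since $(1-L^{-2})qQ\le A\le qQ$,
\[
x^*\ge x\ge(1-L^{-2})^T\big(x^*-n^2q^T/\eps\big)\ge(1-1/L)^2x^* .
\]
Thus the relative error is at most $3/L\le\delta$ at every node.
\end{proof}

\subsection{Time and Traffic Complexity}

\begin{lemma}\label{lem:code}
The algorithm can be implemented, without changing its behavior on $\G_T$, so that in every execution each node sends at most $2W+1$ messages, each of $O(\log L)$ bits, of total length $O(W\log(1/\eps)+\log L)$. The traffic obeys the same total bound.
\end{lemma}
\begin{proof}
We encode an integer $a$ by a prefix-free code of length $O(\log(2+|a|))$. The degree message is the exponent of $\tilde d_v$, which is at most $L^3$.

During a burst, write $g_v(t)=\theta_t\rho^{-j(t)}$ and $p_v(t)=m(t)g_v(t)$, where $j(t)$ and $m(t)$ are nonnegative integers. On $\G_T$, parts (a) and (c) of Lemma~\ref{lem:inv} give $y_v(r)\le L^{16}H\theta_r$ for all $r\le t$. Hence $m(t)\le H^2$. By \eqref{eq:step} we also have $g_v(t)\le H^2\theta_t$, that is, $j(t)\le2W$. A node that is about to violate one of these two bounds stops sending for good. This never happens on $\G_T$, and it makes the counts below valid in every execution.

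The first message of a burst is a \emph{header}. It says which of the two bursts is starting, and it contains $j(t)$ and $m(t)$. This takes $O(\log L)$ bits. Every later message of the burst contains the two integers
\[
j(t)-j(t-1)+2\qquad\text{and}\qquad m(t)-\lfloor p_v(t-1)/g_v(t)\rfloor,
\]
from which the receiver recovers $g_v(t)$ and then $p_v(t)$. One more bit distinguishes headers from other messages.

The first integer is nonnegative, because $g_v(t)\ge\rho^3g_v(t-1)$. Its sum over a burst telescopes to at most $4W$. So these integers cost $O(W)$ bits in total, and $O(\log L)$ bits each. For the second integer, note that
\[
|p_v(t)-p_v(t-1)|\le g_v(t)+|\Delta_v(t)|+g_v(t-1)\le(3+1/\eta)\,g_v(t).
\]
It therefore costs $O(\log(1/\eps))$ bits in each of at most $2W$ rounds.

Finally, the transcript of an edge is determined by the transmitted bits and the starting times of the bursts. The starting times take $O(\log T)=O(\log L)$ further bits.
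\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in[1/n,1/2]$. Suppose that every node has an outgoing edge and that all entries of the reset distribution are at least $n^{-2}$. Then {\sc Two-Burst-PageRank} computes a $\delta$-approximation of the PageRank vector with probability at least $1-n^{-4}$. It always finishes in $O(\log n/\eps)$ rounds and uses messages of $O(\log n)$ bits. Its traffic, and the total number of bits that it sends over any edge, are
\[
O\Big(\frac{\log(1/\eps)}{\eps}\,\log\frac{\log n}{\eps\delta}\Big).
\]
For fixed $\eps$, this is $O(\log\log n+\log(1/\delta))$.
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{lem:good} and~\ref{lem:acc}. The algorithm takes $T+1$ rounds. The remaining bounds follow from Lemma~\ref{lem:code} and \eqref{eq:param}.
\end{proof}

\section{Lower Bounds}

Both lower bounds follow from standard arguments, applied to the following graph $G(\ell,m)$. It has a path $a_0\to a_1\to\dots\to a_\ell\to a'$, two cycles $a'\to a''\to a'$ and $c\to c'\to c$, and one node with edges to both $a_0$ and $c$. Each of the remaining $n-\ell-6$ nodes is a \emph{leaf} with a single outgoing edge. Exactly $m$ leaves point to $a_0$, and the others point to $c$. For the uniform reset distribution,
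\begin{equation}\label{eq:hard}
\frac{n}{\eps}\,\pi_{a_\ell}=\sum_{i=0}^{\ell}q^i+q^{\ell+1}\Big(m+\frac12\Big).
\end{equation}
Call two positive numbers \emph{separated} if the ratio of the larger to the smaller exceeds $1+4\delta$. Since $(1+\delta)/(1-\delta)\le1+4\delta\le3$, no output approximates both of two separated numbers, and any ratio above $3$ is enough for separation.

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1/2]$, and let $\delta\in[1/n,1/2]$. Consider any algorithm that communicates only along edges and, for the uniform reset distribution, computes a $\delta$-approximation with probability at least $2/3$ on every network of Section~\ref{sec:model}. It needs $\Omega(\log n)$ rounds, whatever its traffic. It also has traffic $\Omega(\log\log n+\log(1/\delta))$, whatever its number of rounds.
\end{theorem}
\begin{proof}
For large $n$, choose $\ell=\Theta(\log n)$ with $q^{\ell+1}n>12/\eps$. The quantity \eqref{eq:hard} is at most $2/\eps$ for $m=0$ and exceeds $6/\eps$ for $m=\lfloor n/2\rfloor$. These values are separated. The two graphs differ only at nodes whose undirected distance from $a_\ell$ is at least $\ell$. With fewer than $\ell$ rounds, the output of $a_\ell$ has the same distribution in both, so it cannot be correct with probability $2/3$ in both.

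For the traffic, take $\ell=1$. Then \eqref{eq:hard} equals $q^2(m+\gamma)$, where $0<\gamma<7$ does not depend on $m$. The choices $m=10,100,1000,\ldots$ up to $n/2$ give $\Omega(\log n)$ pairwise separated values. The multiples of $\lceil4\delta n\rceil$ in $[0,n/2]$ give at least $1/(10\delta)$ pairwise separated values. Take the larger of these two families, and let $N$ be its size.

By averaging, we can fix all random bits so that $a_1$ is correct on at least $2N/3$ graphs of the family. The nodes $a_1,a',a''$ have the same inputs in all these graphs, and only the edge $a_0\to a_1$ joins them to the rest. So the output of $a_1$ is a function of the transcript of this edge. At least $2N/3$ different transcripts must therefore occur.
\end{proof}

\section{Computing Many PageRank Vectors}

Topic-sensitive ranking \cite{hav} uses one PageRank vector for each of $k$ reset distributions. If an edge carries $\beta$ bits per round, and $\eps$ and $\delta$ are constants, power iteration with short floating-point numbers takes $O(\log n+k\log n\log\log n/\beta)$ rounds. We remove the factor $\log n$ from the second term by combining our algorithm with the random delay technique \cite{lmr,ghaffari}.

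\begin{theorem}\label{thm:many}
Fix $\eps,\delta\in(0,1/2]$ and $\kappa\ge1$. There is a constant $C$ for which the following holds for large $n$. Suppose that we are given $k\le\log^\kappa n$ reset distributions with all entries at least $n^{-2}$, that the nodes share random bits, and that an edge carries $\beta\ge C\log n\log\log n$ bits per round. Then the round complexity of computing $\delta$-approximations of all $k$ PageRank vectors, with probability at least $1-n^{-2}$, is
\[
\Theta\Big(\log n+\frac{k\log\log n}{\beta}\Big).
\]
\end{theorem}
\begin{proof}
Send the degree messages once, and run one copy of Algorithm~\ref{alg} for each distribution. In each round, a node first sends its headers, each tagged with the index of its copy. It then sends its other messages in order of their copies. These need no tags, since the receiver knows which bursts are in progress. A node that would stop sending in some copy (cf. Lemma~\ref{lem:code}) stops in all of them. Including the tags, a node sends at most $B=O(\log\log n)$ bits for each copy.

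Delay each copy by an independent, shared, uniformly random number of rounds in $\{1,\dots,R\}$, where $R=\lceil6kB/\beta\rceil$. Fix private coins for which $\G_T$ holds in every copy. The number of bits that a given node sends in a given round is then a sum of $k$ independent variables in $[0,B]$, with mean at most $kB/R\le\beta/6$. By the Chernoff bound, it exceeds $\beta$ with probability at most $2^{-\beta/B}$, which is at most $n^{-4}$ for large $C$. The total failure probability is at most $(k+n(R+T))n^{-4}\le n^{-2}$, and the number of rounds is at most $R+T+1$.

The lower bound $\Omega(\log n)$ follows from Theorem~\ref{thm:lower}. For the other term, use the graph $G(1,0)$. In each distribution, give $a_0$ the mass $10^in^{-2}$ for some $i$ with $10\le10^i\le n$. Give the mass $n^{-2}$ to every node other than $a_0$ and $c$, and give the rest to $c$. Then $n^2\pi_{a_1}/\eps=1+q^2/2+10^iq$, and these values are pairwise separated.

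The exponent $i$ can be chosen independently for each distribution. As in Theorem~\ref{thm:lower}, the edge $a_0\to a_1$ must therefore have $2^{\Omega(k\log\log n)}$ possible transcripts. In $r$ rounds it has at most $2^{2(\beta+1)r}$, so $r=\Omega(k\log\log n/\beta)$.
\end{proof}

\section{Conclusion}

For a fixed reset probability, all PageRanks of a directed network can be approximated in the optimal number of rounds, while each edge carries only a constant times the length of one output. Two questions remain open. Our algorithm relies on random rounding to let nodes with small values stay silent, and we do not know whether a deterministic algorithm can achieve traffic $o(\log n)$ in $O(\log n)$ rounds. We also do not know the optimal dependence of the traffic on $\eps$.

\end{document}
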